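\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\e}{\mathrm e}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{kor}[thm]{Corollary}

\title{Pointwise and $L^p$-error bounds for type II balanced truncation of bilinear control systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Type II balanced truncation (BT) reduces a bilinear system under the assumption that the control never exceeds a level $k$, which enters the Gramians. Its known error bound, however, is an $L^2$-estimate. We ask whether the truncated Hankel singular values $\sigma_{r+1},\dots,\sigma_n$ also control the error at every instant. For zero initial states and controls bounded by $k$, we prove that the peak error is at most $450(r+1)\sum_{j>r}\sigma_j$ times the peak of the control, on every time horizon. The same bound holds in $L^1$. For $1<p<\infty$, the $L^p$-gain of the error is at most $c_p\sum_{j>r}j^{|1/2-1/p|}\sigma_j$. The growth in the reduced order $r$ is optimal for every $p$, already when one state is truncated. Gramians that only satisfy Lyapunov inequalities for frozen control values give the same $L^2$-bound, but we show that they give no such bound for any $p>2$.
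\end{abstract}
\textbf{Keywords:} Model order reduction, balanced truncation, bilinear systems, peak-to-peak gain, error bound.

\noindent\textbf{MSC classification:} 93A15, 93B11, 93C10, 42B20.

\section{Introduction}

Model order reduction replaces a large control system by a reduced order model (ROM) that is cheap to simulate. If the ROM is used to verify a constraint on the output, or to predict a long run under a step or periodic control, then a small error energy is not enough. The error has to be small at all times. For BT of linear systems, such guarantees follow from $L^1$-bounds for the error of the impulse response \cite{GCP,LA}.\medskip

For bilinear systems, BT with the classical (type I) Gramians is studied in \cite{BD}. Redmann \cite{R18} introduced type II Gramians, modelled on those for stochastic systems \cite{BDR}, and proved that the $L^2$-gain of the error is at most twice the sum of the truncated Hankel singular values (HSVs). Stochastic bilinear systems are treated in \cite{R20}. The result of \cite{R18} assumes a pointwise bound on the control, but gives no pointwise bound on the error.

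Two kinds of pointwise bounds have been found since. Becker and Hartmann \cite[Theorem 2]{BH} bound the peak error by the trace norm of a difference of Hankel operators, provided that the total energy of the control is small. Redmann \cite[Corollary 4.3]{R21} bounds it by the $\mathcal H_2$-error times $\exp(\frac12\|u\|_{L^2}^2)\|u\|_{L^2}$; see \cite{FGP} for quadratic outputs. Neither bound is expressed by the truncated HSVs alone. For a persistent control, the first does not apply and the second grows exponentially with the horizon.\medskip

In this paper, we show that the assumptions of \cite{R18} imply a priori error bounds in $L^p$ for all $1\leq p\leq\infty$. They involve only the reduced order and the truncated HSVs. To our knowledge, no such bound was known for bilinear systems when $p\neq2$. Section \ref{sec:set} fixes the setting. Section \ref{sec:out} contains three output estimates for general bilinear systems. The peak estimate replaces the trace argument of the linear theory, which needs time invariance, by a determinant estimate for concatenated controls. In Section \ref{sec:bt}, we construct Gramians for the error system. The main result, Theorem \ref{thm:main}, is proved in Section \ref{sec:err}. There we also show that its growth in the reduced order is optimal and that it fails for a weaker notion of Gramians.

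\section{Setting and type II Gramians}\label{sec:set}

We study the system
\begin{align}\label{sys}
\dot x(t)=Ax(t)+Bu(t)+\sum_{i=1}^mN_ix(t)u_i(t),\qquad x(0)=0,\qquad y(t)=Cx(t),
\end{align}
with $A,N_i\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $C\in\R^{q\times n}$. The Euclidean norm is $|\cdot|$, and $|x|_Y^2=x^TYx$ for $Y\geq0$. The norm of $L^p(0,T)$ is written as $\|\cdot\|_{L^p_T}$. A measurable control is \emph{admissible} if $|u(t)|\leq k$ for all $t$.

\paragraph{Type II Gramians}
We define
\[
\cL(Y)=A^TY+YA+\sum_{i=1}^mN_i^TYN_i+k^2Y.
\]
Following \cite{R18}, type II Gramians are positive definite matrices $P,Q$ with
\begin{align}\label{gram}
\cL(P^{-1})\leq-P^{-1}BB^TP^{-1},\qquad \cL(Q)\leq-C^TC.
\end{align}
The HSVs $\sigma_1\geq\dots\geq\sigma_n$ are the square roots of the eigenvalues of $PQ$, counted with multiplicity.

\paragraph{Dissipation inequalities}
It is useful to separate the two roles of the control. We set $A_u(t)=A+\sum_iu_i(t)N_i$ and denote the associated transition matrix by $\Phi_u(t,s)$. Solutions of $\dot x=A_ux$ are called \emph{free motions}. For fixed $u$, the linear map $G_u$ is given by
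\begin{align}\label{lin}
\dot x=A_ux+Bv,\qquad x(0)=0,\qquad G_uv=Cx,
\end{align}
so that $y=G_uu$. For $Y\geq0$ and admissible $u$, we have
\begin{align}\label{id}
\cL(Y)-A_u^TY-YA_u=\sum_{i=1}^m(N_i-u_iI)^TY(N_i-u_iI)+(k^2-|u|^2)Y\geq0.
\end{align}
For a quadratic form $V(x)=|x|_X^2$, let
\[
\cD V(x,v)=x^T\cL(X)x+2x^TXBv=2x^TX(Ax+Bv)+\sum_{i=1}^mV(N_ix)+k^2V(x).
\]
This expression is linear in $V$, and $\frac d{dt}V(x)\leq\cD V(x,v)$ along (\ref{lin}) by (\ref{id}). Maximising over $v$ shows that the first inequality in (\ref{gram}) means $\cD V\leq|v|^2$ for $X=P^{-1}$. Likewise, $\cD V\leq\gamma^2|v|^2-|Cx|^2$ holds for all $x,v$ if and only if
\begin{align}\label{br}
\cL(X)+C^TC+\gamma^{-2}XBB^TX\leq0.
\end{align}
In this case, the $L^2$-gain of $G_u$ is at most $\gamma$.

The following lemma is a dual form of the matrix Gronwall lemma in \cite[Section 2]{R21}. We set $Z(t)=\e^{t\cL}(C^TC)$.

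\begin{lem}\label{lem:dom}
Let $Y\geq0$, let $u$ be admissible and $s\leq t$. Then
\[
\Phi_u(t,s)^TY\Phi_u(t,s)\leq\e^{(t-s)\cL}Y.
\]
If moreover $\cL(Y)\leq-C^TC$, then $\int_0^\ell Z(t)\,dt\leq Y-\e^{\ell\cL}Y\leq Y$ for all $\ell>0$.
\end{lem}
\begin{proof}
Both $Y\mapsto A^TY+YA+k^2Y$ and $Y\mapsto\sum_iN_i^TYN_i$ generate semigroups that preserve positive semidefiniteness. By the Lie product formula, so does $\cL$. Hence (\ref{id}) shows that $\Phi_u(\rho,s)^T(\e^{(t-\rho)\cL}Y)\Phi_u(\rho,s)$ is nonincreasing in $\rho\in[s,t]$. This is the first claim. The second follows by integrating $Z(t)\leq-\e^{t\cL}\cL(Y)$.
\end{proof}

\section{Output estimates based on type II Gramians}\label{sec:out}

The results of this section will be applied to several auxiliary systems, so we call the state dimension $d$. In Theorems \ref{thm:peak} and \ref{thm:lp}, the input $v$ may have any dimension and $k=0$ is allowed.

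\paragraph{The peak estimate}

\begin{thm}\label{thm:peak}
Let $P>0$ and $Q\geq0$ satisfy (\ref{gram}), and let $s_1,\dots,s_d$ be the square roots of the eigenvalues of $PQ$. Then, for every admissible $u$ and $T>0$,
\[
\|G_uv\|_{L^\infty_T}\leq78\,(s_1+\dots+s_d)\,\|v\|_{L^\infty_T}.
\]
\end{thm}
\begin{proof}
We choose coordinates with $P=I$, so that $\sum_is_i=\tr Q^{1/2}$. Fix a unit vector $c$ with $C^Tc\neq0$. It suffices to bound $c^TG_uv$.

\emph{Step 1: adjoint trajectories.} For admissible $w$, let $z_w$ solve
\[
\dot z_w=A_w(t)^Tz_w,\qquad z_w(0)=C^Tc.
\]
If $w(s)=u(t-s)$ on $[0,t]$, then $z_w(s)=\Phi_u(t,t-s)^TC^Tc$. Therefore,
\[
c^T(G_uv)(t)=\int_0^tz_w(s)^TBv(t-s)\,ds.
\]
Lemma \ref{lem:dom} and the inequality $A_w+A_w^T\leq\cL(I)\leq-BB^T$ give
\begin{align}\label{adj}
z_w(t)z_w(t)^T\leq Z(t),\qquad\int_0^\infty Z(t)\,dt\leq Q,\qquad\frac d{dt}|z_w|^2\leq-|B^Tz_w|^2.
\end{align}
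We set
\[
g(t)=\max_w|z_w(t)|,\qquad a(t)=\sqrt t\,g(t).
\]
The maximum over admissible $w$ exists by Filippov's theorem, since the equation is affine in $w$, the control set is compact and convex, and the trajectories are bounded. The function $g$ is positive and Lipschitz continuous. By (\ref{adj}), $a(t)^2\leq2\int_{t/2}^t\tr Z(s)\,ds$. Thus $a(t)\to0$ as $t\to0$ and as $t\to\infty$. The Cauchy--Schwarz inequality and (\ref{adj}) yield
\begin{align}\label{hardy}
\int_0^\infty|B^Tz_w(s)|\,ds=\int_0^\infty\!\!\int_t^\infty\frac{|B^Tz_w(s)|}s\,ds\,dt\leq\int_0^\infty\frac{|z_w(t)|}{\sqrt t}\,dt\leq\int_0^\infty a(t)\,\frac{dt}t.
\end{align}

\emph{Step 2: dominant times.} Let $\delta(s,t)=|\log(s/t)|$. We call $t>0$ \emph{dominant} if
\[
a(s)\leq a(t)\,\e^{\delta(s,t)/10}\qquad\text{for all }s>0.
\]
The dominant times form a closed subset of $(0,\infty)$. Given $s$, let $t$ maximise $a(t)\e^{-\delta(s,t)/10}$. Then $a(s)\leq a(t)\e^{-\delta(s,t)/10}$, and $t$ is dominant by the triangle inequality for $\delta$.

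We choose $t_1,t_2,\dots$ successively. The time $t_j$ maximises $a$ over all dominant $t$ with $\delta(t,t_i)\geq20$ for every $i<j$. We stop if there is no such $t$. The numbers $a_j=a(t_j)$ are nonincreasing, and they tend to zero if the process does not stop. Hence, for every dominant $t$, there is a first index $j$ with $\delta(t,t_j)<20$, and then $a(t)\leq a_j$. It follows that $a(s)\leq\sum_ja_j\e^{-(\delta(s,t_j)-20)_+/10}$ for all $s$. Integration gives
\begin{align}\label{cover}
\int_0^\infty a(s)\,\frac{ds}s\leq60\sum_ja_j.
\end{align}

\emph{Step 3: concatenating controls.} Let $w_j$ attain $g(t_j)$ and fix $\theta\in[\frac19,\frac89]$. Let $\Psi_j$ be the transition matrix of $\dot z=A_{w_j}^Tz$ from time $\theta t_j$ to time $t_j$. It is a contraction. We define
\[
\zeta_j=z_{w_j}(\theta t_j),\qquad\xi_j=\frac{\Psi_j^Tz_{w_j}(t_j)}{g(t_j)},\qquad K_{ij}=\zeta_i^T\xi_j.
\]
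Then $|\xi_j|\leq1$ and $K_{jj}=g(t_j)$. The vector $\Psi_j\zeta_i$ is obtained by applying $w_i|_{[0,\theta t_i]}$ and then $w_j|_{[\theta t_j,t_j]}$. This concatenation is admissible, so that
\[
|K_{ij}|\leq g(s),\qquad s=\theta t_i+(1-\theta)t_j.
\]
Write $\delta_{ij}=\delta(t_i,t_j)$. Since $s$ lies between the dominant times $t_i$ and $t_j$, we have $a(s)\leq\sqrt{a_ia_j}\,\e^{\delta_{ij}/20}$. Moreover, $s\geq\frac19\max\{t_i,t_j\}$. Consequently,
\[
\frac{|K_{ij}|}{\sqrt{g(t_i)g(t_j)}}\leq\e^{\delta_{ij}/20}\,\frac{(t_it_j)^{1/4}}{\sqrt s}\leq3\,\e^{-\delta_{ij}/5}.
\]
The matrix with entries $K_{ij}/\sqrt{g(t_i)g(t_j)}$ thus has unit diagonal, and its absolute off-diagonal row sums are at most $6/(\e^4-1)<\frac18$. By Gershgorin's theorem,
\[
\big|\det(K_{ij})_{i,j\leq l}\big|\geq\prod_{j\leq l}\tfrac78\,g(t_j)\qquad\text{for every }l.
\]
By the Cauchy--Binet formula and Hadamard's inequality, the left side is at most the $l$-dimensional volume spanned by $\zeta_1,\dots,\zeta_l$. In particular, at most $d$ times were chosen.

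Let $F_\theta$ be the matrix with columns $\sqrt{t_j}\,\zeta_j$. For every $l$, the product of its $l$ largest singular values is at least the volume spanned by its first $l$ columns, hence at least $\prod_{j\leq l}\frac78a_j$. For nonincreasing nonnegative sequences, inequalities between all partial products imply the inequality between the sums \cite[Section 3.3]{HJ}. Therefore,
\begin{align}\label{maj}
\tfrac78\sum_ja_j\leq\tr\big(F_\theta F_\theta^T\big)^{1/2}.
\end{align}

\emph{Step 4: averaging.} The intervals $[\frac19t_j,\frac89t_j]$ are disjoint, and $Z$ does not depend on the control. So (\ref{adj}) implies
\[
\frac97\int_{1/9}^{8/9}F_\theta F_\theta^T\,d\theta=\frac97\sum_j\int_{t_j/9}^{8t_j/9}z_{w_j}(t)z_{w_j}(t)^T\,dt\leq\frac97\,Q.
\]
The map $Y\mapsto\tr Y^{1/2}$ is concave and monotone. Averaging (\ref{maj}) hence gives $\sum_ja_j\leq\frac87\sqrt{9/7}\,\tr Q^{1/2}$. The claim follows from (\ref{hardy}), (\ref{cover}) and $60\cdot\frac87\sqrt{9/7}<78$.
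\end{proof}

\paragraph{The range $2\leq p<\infty$}
Suppose that (\ref{br}) holds. Interpolating between the $L^2$-gain and Theorem \ref{thm:peak} gives an $L^p$-gain of order $\gamma d^{1-2/p}$. We now halve this exponent. We adapt the multi-frequency Calder\'on--Zygmund decomposition of Nazarov, Oberlin and Thiele \cite{NOT}. It relies on an inequality of Borwein and Erd\'elyi \cite{BE} for shift invariant function spaces. The free motions of (\ref{lin}) do not form such a space, but Lemma \ref{lem:dom} lets us adapt their averaging argument.

\begin{thm}\label{thm:lp}
Let $X>0$ satisfy (\ref{br}) and let $2\leq p<\infty$. Then, for every admissible $u$ and $T>0$,
\[
\|G_uv\|_{L^p_T}\leq c_p\,\gamma\,d^{\frac12-\frac1p}\,\|v\|_{L^p_T},
\]
where $c_p$ depends only on $p$.
\end{thm}
\begin{proof}
After scaling $B$ and changing coordinates, we have $\gamma=1$ and $X=I$. We extend $u$ by zero to $\R$. By (\ref{id}),
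\[
R(t):=-A_u(t)-A_u(t)^T\geq C^TC+BB^T.
\]

\emph{Step 1: a local estimate.} We claim that every free motion satisfies
\begin{align}\label{nik}
|Cx(t)|^2\leq\frac d\ell\int_{t-\ell}^{t+\ell}x^TRx\,ds\qquad\text{for all }t\in\R,\ \ell>0.
\end{align}
Let $W=\int_0^\ell Z(s)\,ds+\varepsilon I$ with $\varepsilon>0$. For $s\in[0,\ell]$ and $\xi=x(t-s)$, Lemma \ref{lem:dom} gives
\[
|Cx(t)|^2\leq\xi^TZ(s)\xi\leq\tr\big(W^{-1}Z(s)\big)\,\xi^TW\xi.
\]
Since $\cL(I)\leq-C^TC$, the same lemma yields
\[
\xi^TW\xi\leq|\xi|^2-|x(t-s+\ell)|^2+\varepsilon|\xi|^2\leq\int_{t-\ell}^{t+\ell}x^TRx\,d\rho+\varepsilon|x(t-\ell)|^2.
\]
The mean of $\tr(W^{-1}Z(s))$ over $[0,\ell]$ is at most $d/\ell$. Averaging over $s$ and letting $\varepsilon\to0$ proves (\ref{nik}).

\emph{Step 2: the adjoint operator.} For integrable $h$ with bounded support, we set
\[
z(s)=\int_s^\infty\Phi_u(t,s)^Th(t)\,dt,\qquad Hh=B^Tz.
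\]
The adjoint of $G_u$ is $f\mapsto H(C^Tf)$, restricted to $[0,T]$. We have $-\frac d{ds}|z|^2=-z^TRz+2z^Th$, and both $|B^Tz|$ and $|Cz|$ are at most $|R^{1/2}z|$. Integration and the Cauchy--Schwarz inequality give
\begin{align}\label{l2}
\|H(C^Tf+R^{1/2}\varphi)\|_{L^2}\leq2\|f\|_{L^2}+2\|\varphi\|_{L^2}.
\end{align}

\emph{Step 3: a weak type estimate.} Let $f\in L^1$ be supported in $[0,T]$ and let $\alpha>0$. Let $\Omega$ be the union of all bounded open intervals on which the mean of $|f|$ exceeds $\alpha$. This set is open and bounded. By the Hardy--Littlewood and Lebesgue theorems, $|\Omega|\leq2\|f\|_{L^1}/\alpha$, and $|f|\leq\alpha$ almost everywhere outside $\Omega$.

Let $J$ be a component of $\Omega$. Its endpoints are not in $\Omega$, so the mean of $|f|$ is at most $\alpha$ on every interval that has one of them as an endpoint. Integration by parts on the two halves of $J$ gives
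\[
\int_J|f(t)|\dist(t,\partial J)^{-1/2}\,dt\leq\alpha\sqrt{8|J|}.
\]
Using (\ref{nik}) with $\ell=\dist(t,\partial J)$, we obtain
\[
\Big|\int_Jf^TCx\,dt\Big|\leq\alpha\sqrt{8d|J|}\;\|R^{1/2}x\|_{L^2(J)}
\]
for all free motions $x$. By the Riesz representation theorem, there is $\varphi_J\in L^2(J)$ with $\|\varphi_J\|_{L^2}^2\leq8d\alpha^2|J|$ and
\[
\int_J(C^Tf-R^{1/2}\varphi_J)^Tx\,dt=0\qquad\text{for all free motions }x.
\]
Hence $H(C^Tf1_J)=H(R^{1/2}\varphi_J)$ outside $J$. With $\varphi=\sum_J\varphi_J$, it follows that
\[
H(C^Tf)=H\big(C^Tf1_{\R\setminus\Omega}+R^{1/2}\varphi\big)\qquad\text{outside }\Omega.
\]
The summation is justified because the series converge in $L^1$ and $H$ has a bounded kernel. We have $\|f1_{\R\setminus\Omega}\|_{L^2}^2\leq\alpha\|f\|_{L^1}$ and $\|\varphi\|_{L^2}^2\leq16d\alpha\|f\|_{L^1}$. By (\ref{l2}) and Chebyshev's inequality,
\[
\big|\{|H(C^Tf)|>\lambda\}\big|\leq\Big(\frac2\alpha+\frac{100\,d\alpha}{\lambda^2}\Big)\|f\|_{L^1}=\frac{30\sqrt d}\lambda\,\|f\|_{L^1}
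\]
for the choice $\alpha=\lambda/(10\sqrt d)$.

The adjoint of $G_u$ is thus of weak type $(1,1)$ with constant $30\sqrt d$, and its $L^2$-norm is at most $2$. Let $p'$ be the conjugate exponent of $p$. By the Marcinkiewicz interpolation theorem \cite{Gr}, whose constants are the same for vector-valued functions, its $L^{p'}$-norm is at most $c_p(\sqrt d)^{2/p'-1}=c_pd^{1/2-1/p}$. Duality concludes the proof.
\end{proof}

\paragraph{The range $1\leq p\leq2$}
The inequalities (\ref{gram}) are not invariant under transposition of the system, so this range does not follow by duality. Instead, we use that $v=u$ in (\ref{sys}) and compare with a linear system.

\begin{prop}\label{prop:small}
Let $k>0$ and $1\leq p\leq2$, and let $P>0$, $Q\geq0$ satisfy (\ref{gram}). Let $\gamma>0$ be such that $Q\leq\gamma^2P^{-1}$ and $G_u$ has $L^2$-gain at most $\gamma$ for every admissible $u$. Let $M$ be the $L^p(0,\infty)$-gain of the linear system $(A,B,\tilde C)$, where $\tilde C$ consists of the block rows
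\[
C,\quad Q^{1/2}N_1,\ \dots,\ Q^{1/2}N_m,\quad kQ^{1/2}.
\]
Then the output of (\ref{sys}) satisfies $\|y\|_{L^p_T}\leq(27M+13\gamma)\|u\|_{L^p_T}$ for every admissible $u$.
\end{prop}
\begin{proof}
We use the time $k^2t$, divide $A$ by $k^2$, and divide $u,y,B,C,N_i$ by $k$. This preserves the Gramians and the gains, so we may assume $k=1$. Dividing $C$ by $\gamma$ and $Q$ by $\gamma^2$, we may also assume $\gamma=1$. We extend $u$ by zero to $[0,\infty)$.

We call $I_j=[j,j+1]$, $j\geq0$, \emph{heavy} if $\int_{I_j}|u|^2>\frac12$, and \emph{light} otherwise. As $|u|\leq1$, the number $n_h$ of heavy intervals satisfies $n_h\leq2\|u\|_{L^2}^2\leq2\|u\|_{L^p}^p$. Since $|y|^p\leq1+|y|^2$,
\begin{align}\label{heavy}
\sum_{I_j\text{ heavy}}\int_{I_j}|y|^p\,dt\leq n_h+\|u\|_{L^2}^2\leq3\|u\|_{L^p}^p.
\end{align}

For the light intervals, we split $x=x_L+x_R$, where
\[
\dot x_L=Ax_L+Bu,\qquad\dot x_R=A_ux_R+f,\qquad f=\sum_iu_iN_ix_L,
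\]
with zero initial states. Each of $|Cx_L|$, $|f|_Q$ and $|x_L|_Q$ is at most $|\tilde Cx_L|$. The numbers $b_j=\|\tilde Cx_L\|_{L^p(I_j)}$ satisfy $\|b\|_{\ell^p}\leq M\|u\|_{L^p}$. By (\ref{id}), every free motion $\xi$ obeys
\[
\frac d{dt}|\xi|_Q^2\leq-(1-|u|^2)|\xi|_Q^2-|C\xi|^2.
\]
By variation of constants, $|x_R|_Q$ increases by at most $b_j$ within $I_j$. Together with Minkowski's inequality, we also obtain
\begin{align}
\|Cx_R\|_{L^p(I_j)}\leq\|Cx_R\|_{L^2(I_j)}&\leq|x_R(j)|_Q+b_j,\label{loc}\\
|x_R(j+1)|_Q&\leq\e^{-1/4}|x_R(j)|_Q+b_j\qquad\text{if $I_j$ is light}.\label{light}
\end{align}

Now let $I_i,\dots,I_j$ be a maximal run of heavy intervals. Choose $s\in I_i$ and $t\in I_j$ with $|x_L(s)|_Q\leq b_i$ and $|x_L(t)|_Q\leq b_j$, taking $s=t$ if $i=j$. A state $\xi$ reached from zero during $[s,t]$ satisfies $|\xi|_Q\leq|\xi|_{P^{-1}}\leq\|u\|_{L^2(s,t)}$. Hence $|x(t)|_Q\leq|x(s)|_Q+\sqrt{j-i+1}$. Passing from $x_R$ to $x$ at time $s$ and back at time $t$ gives
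\begin{align}\label{run}
|x_R(j+1)|_Q\leq|x_R(i)|_Q+2b_i+2b_j+\sqrt{j-i+1}.
\end{align}
Let $\omega_\nu$ be the value of $|x_R|_Q$ at the start of the $\nu$th light interval, and $\omega_0=0$. By (\ref{light}) and (\ref{run}),
\[
\omega_\nu\leq\e^{-1/4}\omega_{\nu-1}+\beta_\nu\qquad\text{with}\qquad\|\beta\|_{\ell^p}\leq5\|b\|_{\ell^p}+n_h^{1/p},
\]
where we used $(j-i+1)^{p/2}\leq j-i+1$. Since $(1-\e^{-1/4})^{-1}<5$, Young's inequality gives $\|\omega\|_{\ell^p}\leq(25M+10)\|u\|_{L^p}$. By (\ref{loc}), the $L^p$-norm of $y$ on the light intervals is at most $2\|b\|_{\ell^p}+\|\omega\|_{\ell^p}\leq(27M+10)\|u\|_{L^p}$. Together with (\ref{heavy}), this is the claim.
\end{proof}

\section{Type II balanced truncation and the error system}\label{sec:bt}

Let $P,Q>0$ satisfy (\ref{gram}). After a balancing transformation \cite[Section 3]{R18}, we have $P=Q=\Sigma=\diag(\sigma_1,\dots,\sigma_n)$. The ROM $S_j$ of order $j$ consists of the leading $j\times j$ blocks of $A$ and $N_i$, the first $j$ rows of $B$ and the first $j$ columns of $C$. Its state $x^{(j)}$ starts at zero, and its output is $y_j$. Thus $y_n=y$ and $y_0=0$. The leading blocks of (\ref{gram}) show that $S_j$ satisfies (\ref{gram}) with both Gramians equal to $\diag(\sigma_1,\dots,\sigma_j)$.

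The next lemma is the algebraic content of the proof of \cite[Theorem 4.1]{R18}, which follows the stochastic argument in \cite{BDR}.

\begin{lem}\label{lem:step}
Run $S_j$ and $S_{j-1}$ in parallel, with output $y_j-y_{j-1}$. For this system of dimension $2j-1$, there is a positive definite quadratic form $V_j$ with
\[
\cD V_j\leq4\sigma_j^2|v|^2-|y_j-y_{j-1}|^2.
\]
\end{lem}
\begin{proof}
Here, $A,B,C,N_i,\Sigma$ refer to $S_j$. Write $x=x^{(j)}$, and let $\hat x\in\R^j$ be $x^{(j-1)}$ with a zero appended. Let $e$ be the last unit vector and
\[
a=e^T(A\hat x+Bv),\qquad b_i=e^TN_i\hat x,\qquad\eta=2a\,e^Tx+2\sum_ib_i\,e^TN_ix.
\]
The drift of $\hat x$ is $A\hat x+Bv-ae$, and its bilinear terms are $N_i\hat x-b_ie$. Inserting these into the definition of $\cD$ and using (\ref{gram}), we find
\begin{align*}
\cD|x-\hat x|_\Sigma^2&\leq-|C(x-\hat x)|^2+\sigma_j\Big(\eta-\sum_ib_i^2\Big),\\
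\cD|x+\hat x|_{\Sigma^{-1}}^2&\leq4|v|^2-\sigma_j^{-1}\Big(\eta+\sum_ib_i^2\Big).
\end{align*}
So $V_j=|x-\hat x|_\Sigma^2+\sigma_j^2|x+\hat x|_{\Sigma^{-1}}^2$ has the required properties.
\end{proof}

We now bound all HSVs of an error system. As in the linear theory \cite{GCP,LA}, the first $2r$ of them are estimated by the $L^2$-error and the others by interlacing.

\begin{lem}\label{lem:err}
Let $0\leq r<n$ and $\tau=\sigma_{r+1}+\dots+\sigma_n$. Run $S_r,\dots,S_n$ in parallel, with output $y_n-y_r$. This system has $L^2$-gain at most $2\tau$. It satisfies (\ref{gram}) with matrices $P_e>0$ and $Q_e\geq0$ such that
\[
Q_e\leq8\tau^2P_e^{-1}\qquad\text{and}\qquad\sum_is_i\leq\sqrt2\,(4r+1)\,\tau,
\]
where $s_1\geq s_2\geq\dots$ are the square roots of the eigenvalues of $P_eQ_e$.
\end{lem}
\begin{proof}
Let $\xi=(x^{(r)},\dots,x^{(n)})$ be the joint state. The symbols $\cL$, $\cD$ and $Z$ now refer to the joint system. The form $V=\tau\sum_{j>r}V_j/\sigma_j$ is positive definite. Lemma \ref{lem:step} and the Cauchy--Schwarz inequality give
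\[
\cD V\leq4\tau^2|v|^2-|y_n-y_r|^2,
\]
which bounds the $L^2$-gain. The form $U(\xi)=|x^{(n)}|_{\Sigma^{-1}}^2$ satisfies $\cD U\leq|v|^2$. Hence
\[
|\xi|^2_{P_e^{-1}}=\frac{V(\xi)}{8\tau^2}+\frac{U(\xi)}2
\]
defines a solution of the first inequality in (\ref{gram}). By Lemma \ref{lem:dom}, $Q_e=\int_0^\infty Z(t)\,dt$ exists and $|\xi|^2_{Q_e}\leq V(\xi)$. It solves the second inequality in (\ref{gram}) with equality. Thus $Q_e\leq8\tau^2P_e^{-1}$, and $s_i\leq2\sqrt2\,\tau$ for all $i$.

The state matrices of the joint system are block diagonal, so $\cL$ acts on each block of its argument separately. Therefore $|\xi|^2_{Q_e}$ depends only on $x^{(r)}$ and $x^{(n)}$. The diagonal block of $Q_e$ belonging to $x^{(n)}$ is at most $\Sigma$ by Lemma \ref{lem:dom}. On the subspace where $x^{(r)}$ and the first $j-1$ entries of $x^{(n)}$ vanish, we obtain
\[
|\xi|_{Q_e}^2\leq|x^{(n)}|^2_\Sigma\leq\sigma_j^2U(\xi)\leq2\sigma_j^2|\xi|^2_{P_e^{-1}}.
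\]
This subspace has codimension $r+j-1$. By the Courant--Fischer theorem, $s_{r+j}\leq\sqrt2\,\sigma_j$ for $j\leq n$, and $s_i=0$ for $i>r+n$. Using these bounds for $j>r$ gives $\sum_is_i\leq2r\cdot2\sqrt2\,\tau+\sqrt2\,\tau$.
\end{proof}

\section{$L^p$-error bounds for type II BT}\label{sec:err}

We can now state the main result.

\begin{thm}\label{thm:main}
Let $k>0$, let $P,Q>0$ satisfy (\ref{gram}), and let $0\leq r<n$. Let $y$ and $y_r$ be the outputs of (\ref{sys}) and of its type II BT ROM of order $r$, both with zero initial state. Suppose that $|u(t)|\leq k$ on $[0,T]$. Then
\begin{align}
\|y-y_r\|_{L^p_T}&\leq450\,(r+1)\Big(\sum_{j=r+1}^n\sigma_j\Big)\|u\|_{L^p_T}&&\text{for }p\in\{1,\infty\},\label{end}\\
\|y-y_r\|_{L^p_T}&\leq c_p\Big(\sum_{j=r+1}^nj^{\left|\frac12-\frac1p\right|}\sigma_j\Big)\|u\|_{L^p_T}&&\text{for }1<p<\infty,\label{mid}
\end{align}
where $c_p$ depends only on $p$.
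\end{thm}
\begin{proof}
\emph{The case $p=\infty$.} We apply Theorem \ref{thm:peak} with $v=u$ to the system of Lemma \ref{lem:err}. The resulting constant is $78\sqrt2\,(4r+1)\tau\leq450(r+1)\tau$.

\emph{The case $p=1$.} We apply Proposition \ref{prop:small} to the same system, with $\gamma=2\sqrt2\,\tau$. Its linear comparison system $(A,B,\tilde C)$ satisfies
\[
AP_e+P_eA^T+BB^T\leq0,\qquad A^TQ_e+Q_eA+\tilde C^T\tilde C\leq0.
\]
Choose coordinates with $P_e=I$ and $Q_e=\diag(s_i^2)$, and let $e_i$ be the unit vectors. The classical estimate for linear systems (cf.\ \cite{GCP}) reads
\[
M\leq2\int_0^\infty\|\tilde C\e^{2At}B\|\,dt\leq2\sum_i\int_0^\infty|\tilde C\e^{At}e_i|\,|B^T\e^{A^Tt}e_i|\,dt\leq2\sum_is_i.
\]
Hence $27M+13\gamma\leq2\sqrt2\,(108r+40)\tau\leq450(r+1)\tau$.

\emph{The case $2\leq p<\infty$.} The system of Lemma \ref{lem:step} satisfies (\ref{br}) with $d=2j-1$, $\gamma=2\sigma_j$ and the matrix $X$ of $V_j$. We bound $y_j-y_{j-1}$ by Theorem \ref{thm:lp} and sum over $j>r$.

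\emph{The case $1<p<2$.} We apply Proposition \ref{prop:small} to the system of Lemma \ref{lem:step}, with $\gamma=2\sigma_j$, $Q=X$ and $P=\gamma^2X^{-1}$. Multiplying (\ref{br}) by $\gamma X^{-1}$ from both sides gives
\[
AP+PA^T+BB^T+\gamma^{-2}P\tilde C^T\tilde CP\leq0.
\]
This is (\ref{br}) for the transposed linear system $(A^T,\tilde C^T,B^T)$, with $k=0$ and no bilinear terms. By Theorem \ref{thm:lp}, its $L^{p'}$-gain is at most $c_{p'}\gamma d^{1/p-1/2}$. By duality and time reversal, this gain equals $M$. Summing over $j>r$ completes the proof.
\end{proof}

\begin{kor}
Under the assumptions of Theorem \ref{thm:main}, every admissible control on $[0,\infty)$ gives
\[
|y(t)-y_r(t)|\leq450\,k\,(r+1)(\sigma_{r+1}+\dots+\sigma_n)\qquad\text{for all }t\geq0.
\]
\end{kor}
An output constraint that the ROM satisfies with this margin therefore holds for the original system, even if the control has infinite energy.

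\paragraph{Optimality of the exponents}
The exponent in (\ref{mid}) tends to $\frac12$ at both ends of the range, whereas (\ref{end}) has the exponent $1$. This jump cannot be avoided.

\begin{thm}\label{thm:sharp}
Let $k>0$, $r\geq1$ and $1\leq p\leq\infty$. There are a system (\ref{sys}) with $n=r+1$, $m=q=1$ and $N_1=0$, Gramians satisfying (\ref{gram}) with equality and $\sigma_r>\sigma_{r+1}$, a time $T$ and an admissible $u\neq0$ such that
\[
\frac{\|y-y_r\|_{L^p_T}}{\sigma_{r+1}\|u\|_{L^p_T}}\geq\begin{cases}r,&p\in\{1,\infty\},\\[2pt] \tilde c_p\,r^{\left|\frac12-\frac1p\right|},&1<p<\infty,\end{cases}
\]
where $\tilde c_p>0$ depends only on $p$.
\end{thm}
\begin{proof}
We use balanced realisations in the spirit of Ober's canonical form \cite{Ob}. Let $\lambda_1,\dots,\lambda_r>0$ and $b_i=\sqrt{2\lambda_i}$. Let $F$ be the lower triangular matrix with $F+F^T+bb^T=0$. Then
\[
\vartheta(s):=1-b^T(sI-F)^{-1}b=\frac{\det(sI+F^T)}{\det(sI-F)}=\prod_{i=1}^r\frac{s-\lambda_i}{s+\lambda_i}.
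\]
For $a>1$, we set $\rho=a^2$, $\kappa=\sqrt{2a\rho}/(\rho+1)$ and
\[
A_0=\begin{bmatrix}F&-\kappa b\\-\kappa b^T&-a\end{bmatrix},\qquad B_0=\begin{bmatrix}\sqrt\rho\,b\\\sqrt{2a}\end{bmatrix},\qquad\Sigma=\begin{bmatrix}\rho I_r&0\\0&1\end{bmatrix}.
\]
One checks that $A_0\Sigma+\Sigma A_0^T=A_0^T\Sigma+\Sigma A_0=-B_0B_0^T$. Thus $A=aA_0-\frac{k^2}2I$ and $B=C^T=\sqrt a\,B_0$ satisfy (\ref{gram}) with equality for $P=Q=\Sigma$, and $\sigma_{r+1}=1$.

We rescale time by $a$, which does not change $L^p$-gains. By block inversion, the transfer function of the error is then $E(s+\frac{k^2}{2a})$, where
\[
E(s)=\frac{2a\big(1-\frac\rho{\rho+1}(1-\vartheta(s))\big)^2}{s+a-\kappa^2(1-\vartheta(s))}.
\]
As $a\to\infty$, we have $\kappa\to0$. These transfer functions then stay uniformly bounded on the closed right half-plane and converge pointwise to $2\vartheta^2$. For a bounded input with compact support, the errors therefore converge in $L^2$, and almost everywhere along a subsequence. So the lower limit of their $L^p$-gains is at least twice the $L^p$-gain of $\vartheta^2$. By linearity, each such input can be scaled to be admissible. It remains to bound the gain of $\vartheta^2$ from below. By translation invariance, we may work on the whole real line.

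For $1<p<\infty$, we take all $\lambda_i=1$, so that $\vartheta(\mathrm i\omega)^2=\e^{-4\mathrm ir\arctan\omega}$. By duality, we may assume $p\geq2$. Fix a real Schwartz function $f\neq0$ whose Fourier transform $\hat f$ is supported in $1\leq|\omega|\leq2$. The input $v$ with $\hat v=\e^{4\mathrm ir\arctan\omega}\hat f$ is real and has the output $f$. We have $\|v\|_{L^2}=\|f\|_{L^2}$. The second derivative of $\arctan$ is bounded away from zero on $1\leq|\omega|\leq2$, so van der Corput's lemma \cite{Gr} gives $\|v\|_{L^\infty}=O(r^{-1/2})$. Hence $\|v\|_{L^p}=O(r^{1/p-1/2})$, as required.

For $p\in\{1,\infty\}$, the gain is the total variation of the step response. We take $\lambda_j=\Lambda^j$ and let $\Lambda\to\infty$. After rescaling time by $\lambda_j$, the $j$th factor of $\vartheta^2$ has the step response $1-4t\e^{-t}$. The impulse responses of the faster factors have mass one and fixed total variation, and they concentrate at zero. Those of the slower factors tend to the Dirac mass in total variation on bounded intervals. So, for $t>0$, the step response of $\vartheta^2$ at time $t/\lambda_j$ tends to $1-4t\e^{-t}$. For large $\Lambda$, it increases by more than $1$ across each of the $r$ disjoint intervals $[1/\lambda_j,10/\lambda_j]$.
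\end{proof}

\paragraph{The role of the type II inequalities}
By (\ref{id}), type II Gramians satisfy
\begin{align}\label{lpv}
A_uP+PA_u^T+BB^T\leq0,\qquad A_u^TQ+QA_u+C^TC\leq0\qquad\text{for all constant }|u|\leq k.
\end{align}
These weaker inequalities are used for parameter-varying and switched systems, and they already imply the $L^2$-bound by twice the sum of the truncated HSVs \cite{WGG,PWL}. They do not suffice for any $p>2$.

\begin{prop}\label{prop:lpv}
Let $2<p\leq\infty$. Among the systems (\ref{sys}) with $n=2$ and $m=q=1$ that satisfy (\ref{lpv}) with $k=1$ and $P=Q=I$, the ratio $\|y\|_{L^p_T}/\|u\|_{L^p_T}$ for admissible $u$ can be arbitrarily large.
\end{prop}
\begin{proof}
For $\varepsilon>0$, let
\[
N_1=\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad A=\begin{bmatrix}-\frac12&0\\0&0\end{bmatrix}+(1+\varepsilon)N_1,\qquad B=C^T=\begin{bmatrix}1\\0\end{bmatrix}.
\]
Then (\ref{lpv}) holds with equality. We take $u=-1$ on $[0,\varepsilon^{-2}]$, $u=0$ afterwards, and $T=\varepsilon^{-2}+1$. The equilibrium for $u=-1$ is $(0,-1/\varepsilon)^T$. The eigenvalues of $A-N_1$ are $-\frac12+O(\varepsilon^2)$ and $-2\varepsilon^2+O(\varepsilon^4)$, and its eigenvectors tend to the unit vectors as $\varepsilon\to0$. Hence
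\[
\e^{(A-N_1)/\varepsilon^2}\to\diag(0,\e^{-2}),\qquad\varepsilon\,x(\varepsilon^{-2})\to(0,\e^{-2}-1)^T.
\]
Thus $\varepsilon\,y(\varepsilon^{-2}+t)$ converges uniformly on $[0,1]$ to a function whose derivative at zero is $1-\e^{-2}\neq0$. So $\|y\|_{L^p_T}\geq c/\varepsilon$ for some $c>0$ and small $\varepsilon$, while $\|u\|_{L^p_T}=\varepsilon^{-2/p}$.
\end{proof}
This example concerns the error for $r=0$. Adding $r$ decoupled stable states with larger HSVs gives the same conclusion for every reduced order.

\section{Conclusions}

For zero initial states and controls bounded by the level $k$ in the Gramians, the truncated type II HSVs control the error of BT in every $L^p$-norm, and in particular at every instant. The constants do not depend on the horizon, the original dimension or the size of the coefficients. Their growth in the reduced order is the same as the one that linear systems already force. Common Lyapunov inequalities for frozen controls do not give such bounds for $p>2$, so the stronger type II inequalities provide a guarantee that is not visible in $L^2$. We have not tried to optimise the constant $450$. We also leave open whether $j$ can be replaced by $r+1$ in the weights of (\ref{mid}).

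\begin{thebibliography}{99}\small
\bibitem{BH} S.~Becker and C.~Hartmann. Infinite-dimensional bilinear and stochastic balanced truncation with error bounds. arXiv:1806.05322, 2018.
\bibitem{BD} P.~Benner and T.~Damm. Lyapunov equations, energy functionals, and model order reduction of bilinear and stochastic systems. \emph{SIAM J. Control Optim.}, 49, 2011.
\bibitem{BDR} P.~Benner, T.~Damm and Y.~R. Rodriguez Cruz. Dual pairs of generalized Lyapunov inequalities and balanced truncation of stochastic linear systems. \emph{IEEE Trans. Automat. Control}, 62, 2017. arXiv:1504.02155.
\bibitem{BE} P.~Borwein and T.~Erd\'elyi. Nikolskii-type inequalities for shift invariant function spaces. \emph{Proc. Amer. Math. Soc.}, 134:3243--3246, 2006.
\bibitem{FGP} H.~Fa{\ss}bender, S.~Gugercin and T.~Peters. Bilinear systems with quadratic outputs: $\mathcal H_2$ analysis, optimality conditions for model reduction, and algorithmic solutions. arXiv:2607.19507, 2026.
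\bibitem{GCP} K.~Glover, R.~F. Curtain and J.~R. Partington. Realisation and approximation of linear infinite-dimensional systems with error bounds. \emph{SIAM J. Control Optim.}, 26:863--898, 1988.
\bibitem{Gr} L.~Grafakos. \emph{Classical Fourier Analysis}. Springer, third edition, 2014.
\bibitem{HJ} R.~A. Horn and C.~R. Johnson. \emph{Topics in Matrix Analysis}. Cambridge University Press, 1991.
\bibitem{LA} J.~Lam and B.~D.~O. Anderson. $L_1$ impulse response error bound for balanced truncation. \emph{Systems Control Lett.}, 18:129--137, 1992.
\bibitem{NOT} F.~Nazarov, R.~Oberlin and C.~Thiele. A Calder\'on Zygmund decomposition for multiple frequencies and an application to an extension of a lemma of Bourgain. \emph{Math. Res. Lett.}, 17, 2010. arXiv:0912.3010.
\bibitem{Ob} R.~Ober. Balanced realizations: canonical form, parametrization, model reduction. \emph{Internat. J. Control}, 46, 1987.
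\bibitem{PWL} M.~Petreczky, R.~Wisniewski and J.~Leth. Balanced truncation for linear switched systems. \emph{Nonlinear Anal. Hybrid Syst.}, 10, 2013. arXiv:1302.0221.
\bibitem{R18} M.~Redmann. Type II balanced truncation for deterministic bilinear control systems. \emph{SIAM J. Control Optim.}, 56, 2018. arXiv:1709.05655.
\bibitem{R20} M.~Redmann. Energy estimates and model order reduction for stochastic bilinear systems. \emph{Internat. J. Control}, 93, 2020. arXiv:1804.01857.
\bibitem{R21} M.~Redmann. Bilinear systems -- a new link to $\mathcal H_2$-norms, relations to stochastic systems and further properties. \emph{SIAM J. Control Optim.}, 59, 2021. arXiv:1910.14427.
\bibitem{WGG} G.~D. Wood, P.~J. Goddard and K.~Glover. Approximation of linear parameter-varying systems. In \emph{Proc. 35th IEEE Conference on Decision and Control}, 1996.
\end{thebibliography}

\end{document}
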